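\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}

\title{The cost of small noise in alternating minimization for square root principal component pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root principal component pursuit (SRPCP) model requires no knowledge of the noise level, and the alternating minimization (AltMin) method of Deng, Li and Zhang requires no algorithmic parameter. We ask whether the number of iterations is also independent of the noise level. In general it is not: the iterates approach an entrywise clipped copy of the low-rank signal, whose clipping level then rises at a speed proportional to the noise. We first prove this as a deterministic lower bound that covers the universal parameters. For random outliers and an explicit range of parameters, we then reduce the high-dimensional dynamics to a scalar recursion and find a sharp threshold on the spikiness of the signal. Below it, the iteration count is bounded uniformly in the noise level. Above it, the count is asymptotic to an explicit multiple of the signal-to-noise ratio. For tall matrices with random spherical factors, the universal parameters and no outliers, rank two is fast and rank three is slow. In the spherical model, fixing the rank in the low-rank update removes the slowdown.
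\end{abstract}

\section{Introduction}
Many data matrices are close to low rank apart from a fraction of grossly wrong entries. The usual description of such data is the observation model
\begin{equation}\label{model}
D=L_0+S_0+Z_0\in\mathbb{R}^{n_1\times n_2},\qquad n_1\ge n_2,
\end{equation}
with a low-rank signal $L_0$, sparse outliers $S_0$ and dense noise $Z_0$. In the noiseless case, \cite{candes,chandra} showed that convex programming recovers $(L_0,S_0)$ under identifiability assumptions. Later, \cite{zhou} treated the noisy case with a parameter that depends on the noise level. To remove this dependence, \cite{zhang} adapted the idea of the square root Lasso \cite{belloni,sun} and proposed the SRPCP model
\begin{equation}\label{srpcp}
\min_{L,S}\ f(L,S):=\|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F .
\end{equation}
Throughout, we write
\[
\lambda=1/\sqrt{n_1},\qquad \mu=\sqrt{qn_2},\qquad 0<q<1 .
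\]
The universal choice of \cite{zhang} is $q=1/2$. Recently, Deng, Li and Zhang \cite{dlz} proposed to solve \eqref{srpcp} by the AltMin method
\begin{equation}\label{altmin}
S^{k+1}\in\arg\min_S f(L^k,S),\qquad L^{k+1}\in\arg\min_L f(L,S^{k+1}).
\end{equation}
They solved both subproblems in closed form, proved that cluster points with a nonzero residual are optimal, and reported large gains over ADMM. They gave no bound on the number of iterations. As in their experiments, we always start from $L^0=0$.

Neither \eqref{srpcp} nor \eqref{altmin} refers to the noise level, and it is natural to ask whether the running time does. Thresholding methods with a small fixed threshold are known to be slow, and the standard remedy is continuation, that is, lowering the threshold gradually \cite{hale}. AltMin chooses its thresholds in proportion to the current residual, so it appears to perform continuation by itself. In this paper, we determine when this built-in continuation succeeds. Since \eqref{altmin} is scale equivariant, we normalize the entries of $L_0$ to have root mean square one. We denote that of $Z_0$ by $\sigma$ and the fraction of outliers by $\rho$.

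First, we prove a deterministic estimate. The iterate $L^k$ stays near the matrix obtained by clipping the entries of $L_0$ at the sum of the past thresholds, and this sum grows slowly. If $L_0$ has rank $r$ and a positive fraction of its entries exceed $1/\sqrt q$ in magnitude by a fixed margin, then a constant relative error persists for at least a constant multiple of
\[
\min\{1/\sigma,\ 1/\rho,\ n_2^{1/(r+1)}/\|L_0\|_\infty\}
\]
iterations (Theorem~\ref{thm:track} and Corollary~\ref{cor:lower}).

Secondly, for a constant fraction of random outliers and an explicit range of $q$, we find the exact high-dimensional limit of every iterate (Theorem~\ref{thm:se}). Let $a$ be the largest magnitude in the limiting distribution of the entries of $L_0$. Our main result, Theorem~\ref{thm:count}, states that the number of iterations needed for a small relative error $\varepsilon$ is
\[
\begin{cases}
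O(\log(1/\varepsilon))\ \text{uniformly in }\sigma, & \text{if } a^2\le(1-\rho)/(q-\rho),\\[2pt]
(I_\varepsilon+o(1))/\sigma\ \text{as }\sigma\downarrow0, & \text{if } a^2>(1-\rho)/(q-\rho),
\end{cases}
\]
where $I_\varepsilon>0$ is an explicit integral. Thus removing noise, or removing outliers, can make AltMin arbitrarily slower.

Thirdly, we revisit the rank-constrained update of \cite[Section~4]{dlz}. There, the rank is increased until the update agrees with \eqref{altmin}. For random spherical factors, we prove that keeping the rank at $r$ instead gives a geometric rate independent of $\sigma$ (Theorem~\ref{thm:cap}).

We know of no earlier lower bound or exact iteration count for \eqref{altmin}. The rates for alternating minimization in \cite{beck,hausner} concern smooth couplings, and the results of \cite{li} concern proximal methods for the square root Lasso. Nonconvex methods for robust PCA converge linearly with a prescribed threshold schedule \cite{netrapalli}, with thresholds set by an oracle \cite{cai}, or locally \cite{lyu}. State evolution equations have been derived for message passing algorithms for robust PCA \cite{kabashima,he}. They track a few variances, whereas our recursion tracks an entrywise distortion of the signal. It can be viewed as a population version of Huber's iteration for location and scale \cite{huber}, with one location parameter for each value of the signal.

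Section~\ref{sec:lower} contains the deterministic bound, Section~\ref{sec:exact} the exact dynamics, and Section~\ref{sec:cap} the method with fixed rank. Section~\ref{sec:end} concludes and lists what remains open. Two auxiliary lemmas and the analysis of the scalar recursion are proved in the appendices.

\medskip
\noindent{\bf Notation}: Let $N:=n_1n_2$. We write $\|A\|$ for the spectral norm, $\|A\|_\infty:=\max_{ij}|A_{ij}|$, $\|A\|_N:=\|A\|_F/\sqrt N$ and $\langle A,B\rangle_N:=\langle A,B\rangle/N$. For $t\ge0$, let
\[
\clip_t(x):=\max\{-t,\min\{x,t\}\},\qquad \soft_t(x):=x-\clip_t(x).
\]
Scalar functions act on matrices entrywise. The projection $\Pi_\theta$ onto $\{A\mid\|A\|\le\theta\}$ clips the singular values at $\theta$. For a random variable $X$, $\|X\|_2:=(\E X^2)^{1/2}$, and $G$ is a standard normal variable independent of everything else. Positive constants $c,C$ may change from line to line. We use $1/0=\infty$ and $0^0=1$.

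\section{A deterministic lower bound}\label{sec:lower}

\subsection{Thresholding form of the updates}
Define the residuals and thresholds
\begin{align*}
R^{k+1/2}&:=D-L^k-S^{k+1},& \hat t_k&:=\|R^{k+1/2}\|_N/\sqrt q,\\
R^{k+1}&:=D-L^{k+1}-S^{k+1},& \hat\theta_k&:=\|R^{k+1}\|_F/\mu .
\end{align*}
The next proposition restates what we need from \cite[Theorems~2 and~3]{dlz}. It holds for every choice of minimizers in \eqref{altmin}.

\begin{proposition}\label{prop:thr}
Let $A:=D-L^k$ and $B:=D-S^{k+1}$.
\begin{itemize}
\item[{\rm(i)}] $S^{k+1}=\soft_{\hat t_k}(A)$ and $R^{k+1}=\Pi_{\hat\theta_k}(B)\in\hat\theta_k\,\partial\|L^{k+1}\|_*$.
\item[{\rm(ii)}] Let $t>0$. If $\|\clip_t(A)\|_N>\sqrt q\,t$, then $\hat t_k>t$. If $\|\clip_t(A)\|_N<\sqrt q\,t$, then $\hat t_k<t$. The same comparison of $\|\Pi_\theta(B)\|_F$ with $\mu\theta$ locates $\hat\theta_k$.
\end{itemize}
\end{proposition}
\begin{proof}
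Write $R=R^{k+1/2}$. If $R\ne0$, optimality gives $\mu R/\|R\|_F\in\lambda\partial\|S^{k+1}\|_1$, that is, $R\in\hat t_k\partial\|S^{k+1}\|_1$. This inclusion also holds if $R=0$, and it characterizes soft thresholding. The ratio $\|\clip_t(A)\|_N/t$ is nonincreasing in $t$, and it equals $\sqrt q$ at $\hat t_k$ when $\hat t_k>0$. If $\hat t_k=0$, then $\lambda\partial\|A\|_1$ contains a matrix of Frobenius norm at most $\mu$. Hence $A$ has at most $qN$ nonzero entries, and the ratio never exceeds $\sqrt q$. The argument for $L^{k+1}$ is the same, with singular values in place of entries.
\end{proof}

\subsection{The iterates follow the clipped signal}
Let $\hat\tau_k:=\hat t_0+\dots+\hat t_{k-1}$, with $\hat\tau_0=0$. We compare the iterates with the decomposition
\[
L_0=C_k+T_k,\qquad C_k:=\clip_{\hat\tau_k}(L_0),\quad T_k:=\soft_{\hat\tau_k}(L_0).
\]
The $S$-update follows this decomposition because $\soft_t\circ\soft_\tau=\soft_{t+\tau}$. The $L$-update does little to correct it because $C_k$ is close to a matrix of rank much smaller than $\mu^2$.

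\begin{theorem}\label{thm:track}
In \eqref{model}, let $\|Z_0\|_N\le\sigma$ and let $S_0$ have at most $\rho N$ nonzero entries. Assume that $b,\kappa>0$ satisfy
\[
\|\clip_b(L_0)\|_N\le(\sqrt q-\kappa)b,
\]
and that for each $\tau\ge0$ there is a matrix $P$ with $\rank P\le m$ and $\|\clip_\tau(L_0)-P\|_N\le\delta$. Let $1\le K\le\min\{\mu^2/(16m),\,\kappa^2/(256\rho)\}$. Then
\begin{gather}
\max\{\|L^K-C_K\|_N,\ \|S^K-S_0-T_K\|_N\}\le 7b\sqrt\rho+4\sqrt K(\sigma+\delta),\label{eq:track}\\
\hat\tau_K\le b+\frac{7b\sqrt{K\rho}+3K(\sigma+\delta)}{\kappa}.\label{eq:clock}
\end{gather}
\end{theorem}
\begin{proof}
Put $s:=\sigma+\delta$, $\eta:=\sqrt m/\mu$, and
\[
U_k:=Z_0+C_k-L^k,\quad V_k:=S^k-S_0-T_k,\quad \Delta_k:=R^{k+1/2}-\clip_{\hat t_k}(T_k).
\]
Since $T_{k+1}=\soft_{\hat t_k}(T_k)$, we have
\[
U_0=Z_0,\qquad U_k=V_{k+1}+\Delta_k,\qquad U_{k+1}=V_{k+1}+R^{k+1}.
\]

We start with the $S$-update. Off the support of $S_0$, the entries of $V_{k+1}$ and $\Delta_k$ are increments of the nondecreasing functions $\soft_{\hat t_k}$ and $\clip_{\hat t_k}$ between the same two points. Their product is therefore nonnegative. On the support, the entries of $\Delta_k$ have magnitude at most $2\hat t_k$. Hence
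\begin{equation}\label{eq:Sstep}
\|V_{k+1}\|_N^2+\|\Delta_k\|_N^2\le\|U_k\|_N^2+4\hat t_k\sqrt\rho\,\|V_{k+1}\|_N .
\end{equation}
For all $x$ and all $\tau,t\ge0$ with $\tau+t>b$,
\[
|\clip_t(\soft_\tau(x))|\le\frac{t}{\tau+t}|\clip_{\tau+t}(x)|\le\frac tb|\clip_b(x)| .
\]
As $\|R^{k+1/2}\|_N=\sqrt q\,\hat t_k$, it follows that
\begin{equation}\label{eq:tk}
\|\Delta_k\|_N\ge\kappa\hat t_k\quad\text{whenever }\hat\tau_{k+1}>b .
\end{equation}

Next consider the $L$-update, and drop the index $k+1$. Let $P$ be the approximation of $C_{k+1}$ in the hypothesis. The nuclear norm has a subgradient at $P$ of Frobenius norm at most $\sqrt m$. Thus Proposition~\ref{prop:thr} gives
\[
\langle P-L,R\rangle\le\hat\theta_k(\|P\|_*-\|L\|_*)\le\eta\|R\|_F\|P-L\|_F .
\]
Since $\|U-(P-L)\|_N\le s$, we obtain $\langle U,R\rangle_N\le\|R\|_N((1+\eta)s+\eta\|U\|_N)$. Therefore
\begin{equation}\label{eq:Lstep}
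\|U\|_N^2-\|V\|_N^2=2\langle U,R\rangle_N-\|R\|_N^2\le\big((1+\eta)s+\eta\|U\|_N\big)^2 .
\end{equation}

Finally, let
\[
\Lambda^2:=\max_{1\le k\le K}\Big\{\max\{\|U_k\|_N^2,\|V_k\|_N^2\}+\sum_{j<k}\|\Delta_j\|_N^2\Big\}.
\]
By \eqref{eq:tk} and the Cauchy--Schwarz inequality, $\hat\tau_K\le b+\sqrt K\Lambda/\kappa$. We sum \eqref{eq:Sstep} and \eqref{eq:Lstep}, and use $K\eta^2\le1/16$ and $\sqrt{K\rho}\le\kappa/16$:
\begin{align*}
\Lambda^2&\le\sigma^2+K\big((1+\eta)s+\eta\Lambda\big)^2+4\sqrt\rho\,\Lambda\hat\tau_K\\
&\le\tfrac{33}{8}Ks^2+\tfrac18\Lambda^2+4b\sqrt\rho\,\Lambda+\tfrac14\Lambda^2 .
\end{align*}
Hence $\Lambda\le7b\sqrt\rho+3\sqrt K s$, which implies \eqref{eq:track} and \eqref{eq:clock}.
\end{proof}

To apply the theorem, we consider sequences of signals of the following kind.
\begin{itemize}
\item[(A1)] As $n_2\to\infty$, the rank of $L_0$ is at most a fixed $r$, $\|L_0\|_N\to1$, and the empirical distribution of the entries of $L_0$ converges weakly to that of a random variable $X$ with no atoms and $\E X^2=1$.
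\end{itemize}
By analogy with \cite{agarwal}, we call $a:=\operatorname{ess\,sup}|X|\le\infty$ the \emph{spikiness}. After normalization, the products of Gaussian factors tested in \cite{zhang,dlz} satisfy (A1) almost surely, with $a=\infty$ and $\|L_0\|_\infty=O(\log n_1)$.

\begin{corollary}\label{cor:lower}
Assume {\rm(A1)} and $qa^2>1$. There is $c>0$ such that the following holds for all large $n_2$, all $\sigma,\rho\ge0$ and all $S_0,Z_0$ as in Theorem~\ref{thm:track}. If
\[
1\le k\le c\min\{1/\sigma,\ 1/\rho,\ n_2^{1/(r+1)}/\|L_0\|_\infty\},
\]
then $\|L^k-L_0\|_N\ge c$. If moreover $S_0=0$, then $f(L^k,S^k)\ge c\,(\sigma+n_2^{-1/2})^{-1}\min f$.
\end{corollary}
\begin{proof}
Choose $1/\sqrt q<b<b'<a$ and $\kappa=(\sqrt q-1/b)/2$. Then the first hypothesis of Theorem~\ref{thm:track} on $L_0$ holds for large $n_2$. Let $d=\lfloor n_2^{1/(r+1)}\rfloor$. By Jackson's theorem \cite{cheney}, a $1$-Lipschitz function on $[-\alpha,\alpha]$ is uniformly within $\pi\alpha/(2d)$ of a polynomial of degree less than $d$. Such a polynomial, applied entrywise to $L_0$, yields a matrix of rank at most $\binom{r+d-1}{r}\le d^r$. We may thus take $m=d^r$ and $\delta=2\|L_0\|_\infty/d$.

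Note that $\|L_0\|_\infty\ge1$ eventually. For small $c$, Theorem~\ref{thm:track} applies with $K=k$. It gives $\hat\tau_k\le b'$, and the right-hand side of \eqref{eq:track} is $O(\sqrt c)$. On the other hand,
\[
\|T_k\|_N\ge\|T_k\|_1/N\ge\|\soft_{b'}(L_0)\|_1/N,
\]
which is bounded away from zero because $b'<a$. Hence $\|L^k-L_0\|_N$ and $\|S^k-S_0\|_1/N$ are bounded away from zero. If $S_0=0$, it remains to compare $f(L^k,S^k)\ge\lambda\|S^k\|_1$ with $\min f\le f(L_0,0)\le C\lambda N(n_2^{-1/2}+\sigma)$.
\end{proof}

The last assertion shows that the delay belongs to the algorithm: during these iterations the objective value is far from optimal.

\section{Exact dynamics of the AltMin method}\label{sec:exact}
We now allow a constant fraction of outliers and obtain matching upper and lower bounds. Fix $\sigma>0$ and $0\le\rho<q$, and let $n_2/n_1\to\gamma\in[0,1]$. We call $L_0$ \emph{homogeneous} if, for every bounded Lipschitz $\psi$, all row averages and all column averages of $\psi(L_0)$ converge uniformly to $\E\psi(X)$. In addition to (A1), we assume the following.
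\begin{itemize}
\item[(A2)] All entries of $S_0$ and $Z_0$ are independent. Those of $Z_0$ are $\mathcal N(0,\sigma^2)$. Those of $S_0$ equal $M$ or $-M$ with probability $\rho/2$ each and vanish otherwise, where $M\to\infty$ with the dimension.
\item[(A3)] Either $q<1/8$, or $L_0$ is homogeneous and $q(1+\sqrt\gamma)^2<1$.
\end{itemize}
The second case of (A3) includes the universal parameters when $1/\gamma>3+2\sqrt2$. Our basic homogeneous example is the \emph{spherical model}
\begin{equation}\label{sphere}
(L_0)_{ij}=\sqrt r\,\langle x_i,y_j\rangle,\qquad r\ge2,
\end{equation}
where the $x_i$ and $y_j$ are independent and uniform on the unit sphere of $\mathbb{R}^r$. We condition on these vectors. By the uniform law of large numbers, $L_0$ is almost surely homogeneous and satisfies (A1) with $a^2=r$.

\subsection{A scalar recursion for the iterates}
Let
\[
\omega:=\frac{q-\rho}{1-\rho}\in(0,q],\qquad g_t(e):=\E\clip_t(e+\sigma G).
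\]
Starting from $e_0(x)=x$, define numbers $t_k>0$ and functions $e_k$ by
\begin{align}
&\E\min\big\{(e_k(X)+\sigma G)^2/t_k^2,\ 1\big\}=\omega,\label{eq:t}\\
&e_{k+1}(x)=e_k(x)-(1-\rho)\,g_{t_k}(e_k(x)).\label{eq:e}
\end{align}
The left-hand side of \eqref{eq:t} decreases strictly from $1$ to $0$ as a function of $t_k$, so $t_k$ is well defined. The function $g_t$ is odd and bounded by $t$, and $g_t'(e)=\Pp(|e+\sigma G|<t)$. Consequently $e_k$ is odd, increasing and $1$-Lipschitz, and $\rho e_k\le e_{k+1}\le e_k$ on $[0,\infty)$. The function $\phi_k(x):=x-e_k(x)$ is bounded and $1$-Lipschitz.

We write $A\approx B$ if $\|A-B\|_N\to0$ in probability.

\begin{theorem}\label{thm:se}
Under {\rm(A1)--(A3)}, for every fixed $k$ we have $L^k\approx\phi_k(L_0)$. In particular, $\|L^k-L_0\|_N\to\|e_k(X)\|_2$ in probability.
\end{theorem}

We use two standard facts, proved in Appendix~\ref{app:lemmas}. The first is a quantization argument familiar from \cite{chatterjee}, and the second follows from the moment method.

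\begin{lemma}\label{lem:rank}
Under {\rm(A1)}, for every bounded Lipschitz $\psi$ there are matrices $P$ with $\rank P=o(n_2)$ and $\psi(L_0)\approx P$.
\end{lemma}

\begin{lemma}\label{lem:bulk}
Let $W$ have independent, centered and uniformly bounded entries. Suppose that the average variance in each row and each column is at most $v+o(1)$, uniformly. Then $W\approx\Pi_{\theta\sqrt{n_1}}(W)$ for every $\theta>\sqrt v(1+\sqrt\gamma)$. Moreover, $\|W\|/\sqrt N\to0$ in probability.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
The case $k=0$ is trivial. Suppose that $L^k\approx L_0-e_k(L_0)$.

\emph{The $S$-update.} For fixed $t>0$, let $\widetilde R_t$ agree with $t\,{\rm sign}(S_0)$ on the support of $S_0$ and with $\clip_t(e_k(L_0)+Z_0)$ elsewhere. Since $M\to\infty$, we have $\clip_t(D-L^k)\approx\widetilde R_t$. The law of large numbers gives
\[
\|\widetilde R_t\|_N^2/t^2\to\rho+(1-\rho)\,\E\min\{(e_k(X)+\sigma G)^2/t^2,1\}.
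\]
The limit is strictly decreasing in $t$ and equals $q$ at $t_k$. By Proposition~\ref{prop:thr}(ii), $\hat t_k\to t_k$ in probability, so $R^{k+1/2}\approx\widetilde R_{t_k}$. As $\E\widetilde R_{t_k}=(1-\rho)g_{t_k}(e_k(L_0))$, we get
\begin{equation}\label{eq:B}
B:=D-S^{k+1}=L^k+R^{k+1/2}\approx\phi_{k+1}(L_0)+W,
\end{equation}
where $W:=\widetilde R_{t_k}-\E\widetilde R_{t_k}$.

\emph{The spectrum of $W$.} The entries of $W$ are independent, centered and bounded. Their variances form the matrix $v(e_k(L_0))$, where, with $t=t_k$,
\[
v(e):=\rho t^2+\rho(1-\rho)g_t(e)^2+(1-\rho)w(e),\qquad w(e):={\rm Var}\,\clip_t(e+\sigma G).
\]
Thus $\|W\|_N^2\to\bar v:=\E v(e_k(X))>0$. If $L_0$ is homogeneous, all row and column averages of the variances tend to $\bar v$. If instead $q<1/8$, we claim that $v\le2\bar v$ everywhere. Indeed, $w\le\sigma^2$, so $v\le2\rho t^2+(1-\rho)\sigma^2$. Gaussian integration by parts gives
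\[
w(e)\ge{\rm Cov}(\clip_t(e+\sigma G),G)^2=\sigma^2g_t'(e)^2,
\]
while \eqref{eq:t} implies $\E g_t'(e_k(X))\ge1-\omega\ge7/8$. Hence $\bar v\ge\rho t^2+(1-\rho)\sigma^2/2$, as claimed. In this case we also have $2q(1+\sqrt\gamma)^2<1$. In both cases of (A3), Lemma~\ref{lem:bulk} therefore provides $\theta_0<\theta_*:=\sqrt{\bar v/q}$ and $W'\approx W$ with $\|W'\|\le\theta_0\sqrt{n_1}$.

\emph{The $L$-update.} Take $P\approx\phi_{k+1}(L_0)$ from Lemma~\ref{lem:rank}, with compact SVD $P=H_1\Sigma H_2^T$. For fixed $\theta\ge\theta_0$, set
\[
W_\theta:=\theta\sqrt{n_1}\,H_1H_2^T+(I-H_1H_1^T)W'(I-H_2H_2^T).
\]
Then $W_\theta\in\theta\sqrt{n_1}\,\partial\|P\|_*$, so $\Pi_{\theta\sqrt{n_1}}(P+W_\theta)=W_\theta$. The matrix $W_\theta-W'$ has rank $o(n_2)$ and spectral norm $O(\sqrt{n_1})$, so $W_\theta\approx W$. Projections are nonexpansive, and \eqref{eq:B} yields $\Pi_{\theta\sqrt{n_1}}(B)\approx W$. It follows that
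\[
\frac{\|\Pi_{\theta\sqrt{n_1}}(B)\|_F}{\mu\theta\sqrt{n_1}}\to\frac{\theta_*}{\theta}.
\]
By Proposition~\ref{prop:thr}(ii), $\hat\theta_k/\sqrt{n_1}\to\theta_*$ in probability. Since $\|\Pi_\alpha(B)-\Pi_{\alpha'}(B)\|_F\le\sqrt{n_2}\,|\alpha-\alpha'|$, we conclude that $R^{k+1}\approx W$. Hence $L^{k+1}=B-R^{k+1}\approx\phi_{k+1}(L_0)$, which completes the induction. The last assertion follows from (A1), because $|e_k(x)|\le|x|$.
\end{proof}

\subsection{A sharp threshold for the iteration count}
By Theorem~\ref{thm:se}, the number of iterations needed for relative error $\varepsilon$ in the high-dimensional limit is
\[
K(\sigma,\varepsilon):=\min\{k\mid\|e_k(X)\|_2\le\varepsilon\}.
\]
Let $t_*>0$ be the unique solution of $\E\min\{X^2/t_*^2,1\}=\omega$, and let $p(u):=\Pp(|X|>u)$. Since $X$ has no atoms, $p$ is continuous and $p(t_*)<\omega$. For $u\ge t_*$, we can therefore define $h(u)>0$ by
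\begin{equation}\label{eq:h}
p(u)+(1-p(u))\,\E\min\{G^2/h(u)^2,1\}=\omega .
\end{equation}
The function $h$ is continuous and lies between two positive constants. Neither $t_*$ nor $h$ depends on $\sigma$. The next theorem is proved in Appendix~\ref{app:count}.

\begin{theorem}\label{thm:count}
Let $X$ be as in {\rm(A1)}, with spikiness $a$.
\begin{itemize}
\item[{\rm(i)}] If $a^2\le(1-\rho)/(q-\rho)$, there is a constant $C$ such that
\[
K(\sigma,\varepsilon)\le C\log(2/\varepsilon)\quad\text{for all }\sigma>0\text{ and }0<\varepsilon<1 .
\]
\item[{\rm(ii)}] If $a^2>(1-\rho)/(q-\rho)$, then $\varepsilon_*:=\|\soft_{t_*}(X)\|_2>0$. For every $s>0$ and $x\in\mathbb{R}$,
\[
\lim_{\sigma\downarrow0}\phi_{\lfloor s/\sigma\rfloor}(x)=\clip_{\tau(s)}(x),\quad\text{where }\tau'=(1-\rho)h(\tau),\ \tau(0)=t_* .
\]
If $0<\varepsilon<\varepsilon_*$ and $u_\varepsilon$ is defined by $\|\soft_{u_\varepsilon}(X)\|_2=\varepsilon$, then
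\[
\lim_{\sigma\downarrow0}\sigma K(\sigma,\varepsilon)=I_\varepsilon:=\frac1{1-\rho}\int_{t_*}^{u_\varepsilon}\frac{du}{h(u)} .
\]
\end{itemize}
\end{theorem}

The threshold can be read off from the limit $\sigma\downarrow0$ with $k$ fixed, in which
\[
t_k\to\rho^kt_*,\qquad \phi_k\to(1-\rho^k)\clip_{t_*}.
\]
So AltMin does lower its threshold geometrically. However, the threshold is governed by the entries that are already being fitted, and the total distance that any entry can travel during this phase is $t_*$. Larger entries must cover the remaining distance in steps of order $\sigma$.

\begin{remark}
Consider the spherical model with $q=1/2$ and $1/\gamma>3+2\sqrt2$. Without outliers, case (i) holds for $r=2$ and case (ii) for all $r\ge3$. For $r=3$, the variable $X$ is uniform on $[-\sqrt3,\sqrt3]$, which gives $t_*=3\sqrt3/4$ and a plateau at relative error $\varepsilon_*=1/8$. The same rank-three signal falls under case (i) exactly when $1/4\le\rho<1/2$.
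\end{remark}

\begin{remark}
These results do not conflict with the timings in \cite[Section~5.1]{dlz}. There, the entries of $L_0$ have root mean square about $\sqrt r/n$, so the signal-to-noise ratio $1/\sigma$ in our normalization is at most about $45$.
\end{remark}

\section{Acceleration of the AltMin method via a fixed rank}\label{sec:cap}
The $L$-update reproduces the distorted signal $\phi_k(L_0)$ because it is free to use a rank much larger than $r$. We therefore replace it by
\begin{equation}\label{eq:cap}
L^{k+1}\in\arg\min\{f(L,S^{k+1})\mid\rank L\le r\}.
\end{equation}
We use the solution given in \cite[Theorems~5 and~6]{dlz}. It keeps the $r$ leading singular triplets of $B=D-S^{k+1}$ and soft-thresholds their singular values at the level $\|B-L^{k+1}\|_F/\mu\le\|B\|_F/\mu$. This is the accelerated method of \cite{dlz} without the loop that increases the rank.

The following estimate is also used in Appendix~\ref{app:count}.

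\begin{lemma}\label{lem:g}
Let $Y$ be independent of $G$, and let $\E\min\{(Y+\sigma G)^2/t^2,1\}=\omega$. There is $c>0$, depending only on $\omega$, such that $t\ge c\sigma$ and $g_t(e)\ge c\min\{e,t\}$ for all $e\ge0$.
\end{lemma}
\begin{proof}
We have $1-\omega\le\Pp(|Y+\sigma G|<t)\le t/\sigma$. For $0\le e\le t$, this gives $g_t'(e)\ge\Pp(-t<\sigma G<0)\ge\Pp(0<G<1-\omega)$.
\end{proof}

\begin{theorem}\label{thm:cap}
Consider the spherical model \eqref{sphere} under {\rm(A2)}, with any $0\le\rho<q<1$ and any $\gamma\in[0,1]$. There is $c\in(0,1)$, depending only on $(q,\rho,r)$, such that for every $\sigma>0$ and every fixed $k$, the method with update \eqref{eq:cap} satisfies
\[
L^k\approx(1-\beta_k)L_0\quad\text{for a number }0\le\beta_k\le(1-c)^k .
\]
\end{theorem}
\begin{proof}
Suppose that $L^k\approx(1-\beta)L_0$ with $0<\beta\le1$, as is true for $k=0$. The derivation of \eqref{eq:B} did not use (A3), and it applies with $\beta x$ in place of $e_k(x)$. It gives
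\[
B\approx\psi(L_0)+W,\qquad\psi(x):=(1-\beta)x+(1-\rho)g_t(\beta x),
\]
where $t$ solves \eqref{eq:t} for $\beta X$. The function $\psi$ is odd and smooth, with $\psi'>0$. By Lemma~\ref{lem:bulk}, $\|W\|/\sqrt N\to0$ in probability.

We use standard facts on spherical harmonics \cite{atkinson}. Let $\xi:=X/\sqrt r$, whose density is proportional to $(1-u^2)^{(r-3)/2}$. Let $Q_{\ell,r}$ be the corresponding orthogonal polynomials, normalized by $Q_{\ell,r}(1)=1$, and let $Y_{\ell j}$ be real spherical harmonics, orthonormal for the uniform probability measure. With $F(u):=\psi(\sqrt r\,u)$, the addition formula gives the $L^2$ expansion
\begin{equation}\label{eq:harm}
F(\langle x,y\rangle)=\sum_{\ell\ge0}\nu_\ell\sum_jY_{\ell j}(x)Y_{\ell j}(y),\qquad\nu_\ell:=\E[F(\xi)Q_{\ell,r}(\xi)].
\end{equation}
Here $\nu_0=0$ and $\nu_\ell\to0$. The term $\ell=1$ has rank $r$ and equals $\E[X\psi(X)]\sqrt r\,\langle x,y\rangle$. For $\ell\ge1$, integration by parts in the Gegenbauer equation yields
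\[
\nu_\ell=\frac1{r-1}\,\E\big[F'(\xi)(1-\xi^2)\,Q_{\ell-1,r+2}(\xi)\big].
\]
Since $F'>0$ and $|Q_{\ell-1,r+2}|<1$ on $(-1,1)$ for $\ell\ge2$, we obtain $\nu_1>\sup_{\ell\ne1}|\nu_\ell|$. A comparison of this kind for monotone kernels also appears in \cite{hwang}.

Truncate \eqref{eq:harm} at a degree for which the $L^2$ error is below a given $\zeta>0$. By the law of large numbers, $\psi(L_0)/\sqrt N$ is then within Frobenius distance $\zeta+o(1)$ of a matrix $\Phi\,{\rm Diag}(\nu)\Psi^T$. The columns of $\Phi$ and $\Psi$ are the normalized samples of the $Y_{\ell j}$, and $\Phi^T\Phi\to I$, $\Psi^T\Psi\to I$. The gap below $\nu_1$ does not depend on $\zeta$. By Wedin's perturbation theorem \cite{wedin}, the best rank-$r$ approximation $B_r$ of $B$ satisfies
\[
\|B_r-\E[X\psi(X)]L_0\|_N\le C\zeta+o(1)
\]
in probability. Also $\|L^{k+1}-B_r\|_N\le\sqrt r\,\|B\|_N/\mu\to0$. Letting $\zeta\downarrow0$, we get $L^{k+1}\approx(1-\beta')L_0$, where
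\[
\beta'=\beta-(1-\rho)\,\E[Xg_t(\beta X)]>0 .
\]
The inequality holds because $|g_t(e)|<|e|$ for $e\ne0$.

Lastly, $1-\omega\le\Pp(|\beta X+\sigma G|<t)\le\sup_z\Pp(|X-z|<t/\beta)$. As $X$ has no atoms, $t\ge c_1\beta$ for some $c_1=c_1(\omega,r)>0$. Lemma~\ref{lem:g} now gives
\[
\E[Xg_t(\beta X)]\ge c\beta\,\E\big[|X|\min\{|X|,c_1\}\big].
\]
Hence $\beta'\le(1-c)\beta$, with a constant that does not depend on $\sigma$ or $\beta$.
\end{proof}

\begin{remark}
In the spherical model under {\rm(A2)} and {\rm(A3)}, the exact method \eqref{altmin} has $\rank L^k\to\infty$ in probability for each $k\ge1$. Indeed, $\phi_k$ is real analytic, bounded and nonconstant, so it is not a polynomial on any interval. Its expansion \eqref{eq:harm} therefore has infinitely many nonzero coefficients, and each fixed singular value of $L^k/\sqrt N$ stays away from zero. Thus \eqref{eq:cap} also reduces the size of the partial SVDs.
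\end{remark}

\section{Conclusion}\label{sec:end}
We have shown that the noise level, although absent from the SRPCP model and from the AltMin updates, governs the number of iterations once the signal exceeds a sharp level of spikiness. The count is then proportional to the signal-to-noise ratio, with an explicit constant. In the spherical model, a fixed rank restores a geometric rate that does not depend on the noise.

Some cases remain open. For square matrices with the universal parameters, we have only the lower bound of Corollary~\ref{cor:lower} for \eqref{altmin}, and it is informative only when outliers are rare. The results of Sections~\ref{sec:exact} and~\ref{sec:cap} let the dimension grow first, with $r$ and $\sigma$ fixed, and we have not studied numerically how quickly these limits are approached. Theorem~\ref{thm:cap} requires the true rank and uses the symmetry of the spherical model, so we make no claim about factors with unequal row norms.

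\appendix
\section{Proofs of Lemmas~\ref{lem:rank} and~\ref{lem:bulk}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\alpha=\log n_2$. The rows of $L_0/\sqrt{n_2}$ lie in a subspace of dimension at most $r$, and all but a fraction $O(\alpha^{-2})$ of them have norm at most $\alpha$. Round these rows to a $(1/\alpha)$-net of the ball of radius $\alpha$, which needs at most $(3\alpha^2)^r$ points, and replace the other rows by zero. Call the result $\widetilde L/\sqrt{n_2}$. Then $P=\psi(\widetilde L)$ has at most $(3\alpha^2)^r+1$ distinct rows. Since $\psi$ is bounded and Lipschitz, $\|P-\psi(L_0)\|_N=O(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bulk}]
For fixed $\ell\ge1$, expand $\E\,{\rm Tr}(W^TW)^\ell$ over closed walks of length $2\ell$ in the complete bipartite graph. Only walks that use each of their edges at least twice contribute. Those with at most $\ell$ vertices contribute $O(n_2n_1^{\ell-1})$. Each of the others traverses a tree with $\ell$ edges twice. For a tree with $i$ row vertices and $j$ column vertices, summing over the labels one leaf at a time bounds its contribution by $(v+o(1))^\ell n_1^in_2^j$. This is its contribution when all variances equal $v$, and the sum over trees then gives the $\ell$-th Marchenko--Pastur moment \cite[Chapter~3]{bai}. Therefore
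\[
\limsup\frac{\E\,{\rm Tr}(W^TW)^\ell}{n_2n_1^\ell}\le\big(v(1+\sqrt\gamma)^2\big)^\ell .
\]
The case $\ell=2$ gives $\E\|W\|^4/N^2=O(1/n_2)$. For the first assertion, note that
\[
\|W-\Pi_{\theta\sqrt{n_1}}(W)\|_N^2\le\theta^{2-2\ell}\,\frac{{\rm Tr}(W^TW)^\ell}{n_2n_1^\ell}.
\]
Take expectations, let the dimension grow, and then let $\ell\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}
The constants below depend only on $q$, $\rho$ and the law of $X$. By Lemma~\ref{lem:g}, for all $k$ and all $x\ge0$,
\begin{equation}\label{eq:drop}
t_k\ge c\sigma,\qquad e_k(x)-e_{k+1}(x)\ge c\min\{e_k(x),t_k\}.
\end{equation}

\begin{proof}[Proof of {\rm(i)}]
Here $t_*=\omega^{-1/2}\ge a$. We first show that
\begin{equation}\label{eq:tlow}
t_k\ge\rho^kt_*-C\sigma .
\end{equation}
Choose $u_0<t_*$ with $\Pp(|X|\le u_0)>0$. For $u_0\le u\le t_*$,
\[
\E\min\{X^2/u^2,1\}-\omega\ge(u^{-2}-t_*^{-2})\,\E[X^2;|X|\le u_0].
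\]
Hence $\|\clip_u(X)\|_2\ge\sqrt\omega\,u+c_1(t_*-u)$ for some $c_1>0$. If $\sigma>c_1\rho^k(t_*-u_0)$, then \eqref{eq:tlow} is trivial for large $C$. Otherwise, put $u=t_*-\sigma/(c_1\rho^k)$ and $t=\rho^ku$. Since $|e_k(x)|\ge\rho^k|x|$,
\[
\|\clip_t(e_k(X)+\sigma G)\|_2\ge\rho^k\|\clip_u(X)\|_2-\sigma\ge\sqrt\omega\,t .
\]
So $t_k\ge t$, which proves \eqref{eq:tlow}.

As $|g_t-\clip_t|\le\sigma$, we have
\[
e_{k+1}(a)\le\max\{\rho e_k(a),\ e_k(a)-(1-\rho)t_k\}+\sigma .
\]
Induction with \eqref{eq:tlow} gives $e_k(a)\le\rho^kt_*+Ck\sigma$. Thus $e_j(a)\le\varepsilon+Cj\sigma$ for some $j=O(\log(2/\varepsilon))$. By \eqref{eq:drop}, after $O(j)$ further steps $e_k(a)\le\max\{\varepsilon,\sigma\}$. Once $e_k(a)\le\sigma$, it contracts by a fixed factor at each step, and it is always at most $a$. Hence $\|e_k(X)\|_2\le e_k(a)\le\varepsilon$ after $O(\log(2/\varepsilon))$ steps in total.
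\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
The assumption $\omega a^2>1$ gives $t_*<a$, so $\varepsilon_*>0$. All limits below are taken as $\sigma\downarrow0$. Let $\tau_k:=(1-\rho)\sum_{i<k}t_i$. Since $g_t\le t$,
\begin{equation}\label{eq:speed}
0\le e_j(x)-e_k(x)\le\tau_k-\tau_j\qquad(j\le k,\ x\ge0).
\end{equation}

\emph{Step 1: the geometric phase.} We claim that, for fixed $j$,
\[
e_j\to\soft_{t_*}+\rho^j\clip_{t_*}\ \text{pointwise},\qquad t_j\to\rho^jt_* .
\]
The first statement holds for $j=0$. Assume it for $j$, and let $Y$ be the limit of $e_j(X)$. If $\rho^j>0$, then $\min\{Y^2/(\rho^jt_*)^2,1\}=\min\{X^2/t_*^2,1\}$. So $\rho^jt_*$ is the unique root of the limit of \eqref{eq:t}, and monotonicity gives $t_j\to\rho^jt_*$. If $\rho^j=0$, then $\Pp(Y\ne0)=p(t_*)<\omega$, which forces $t_j\to0$. In both cases, passing to the limit in \eqref{eq:e} gives the first statement for $j+1$.

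The functions $e_j$ are $1$-Lipschitz. A diagonal argument therefore provides indices $j_\sigma$ with $\sigma j_\sigma\to0$, $\tau_{j_\sigma}\to t_*$ and $e_{j_\sigma}\to\soft_{t_*}$ pointwise.

\emph{Step 2: the threshold reaches the noise level.} Fix $b\in(0,t_*)$ with $p(b)<\omega$. From \eqref{eq:t},
\[
\omega\le p(b)+(e_k(b)^2+\sigma^2)/t_k^2,
\]
so $t_k\le C(e_k(b)+\sigma)$. Together with \eqref{eq:drop}, this yields
\begin{equation}\label{eq:tele}
t_k\le C\big(e_k(b)-e_{k+1}(b)+\sigma\big).
\end{equation}
Let $k_\sigma$ be the first $k\ge j_\sigma$ with $e_k(b)\le\sigma$. Until then, $e_k(b)$ drops by at least $c\sigma$ per step. Since $e_{j_\sigma}(b)\to0$, we get $\sigma k_\sigma\to0$. Summing \eqref{eq:tele} gives $\tau_{k_\sigma}-\tau_{j_\sigma}\to0$. Using \eqref{eq:speed}, we arrive at
\begin{equation}\label{eq:start}
\tau_{k_\sigma}\to t_*,\qquad e_{k_\sigma}\to\soft_{t_*},\qquad c\sigma\le t_k\le C\sigma\quad(k\ge k_\sigma).
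\end{equation}

\emph{Step 3: the shape of $e_k$ in the slow phase.} Consider a sequence along which $\sigma k\to s>0$ and $\tau_k\to u$. By \eqref{eq:start}, $u>t_*$. We claim that
\begin{equation}\label{eq:inner}
e_k(x)/\sigma\to0\qquad(0\le x<u).
\end{equation}
By monotonicity, we may assume $t_*<x<u$. Choose $\zeta\in(0,1)$ so small that $u':=t_*+(x-t_*)/(1-\zeta)<u$. Since $g_t(e)\ge t(1-2\Pp(e+\sigma G<t))$, there is $A\ge1$ such that $g_{t_i}(e)\ge(1-\zeta)t_i$ for all $e\ge A\sigma$ and $i\ge k_\sigma$. The first index $i\ge k_\sigma$ with $e_i(x)<A\sigma$ satisfies
\[
0\le e_i(x)\le e_{k_\sigma}(x)-(1-\zeta)(\tau_i-\tau_{k_\sigma}),
\]
so $\tau_i\le u'+o(1)$. By \eqref{eq:start}, $k-i\to\infty$. By \eqref{eq:drop}, each of these remaining steps multiplies the value at $x$ by at most $1-c/A$. This proves \eqref{eq:inner}.

By \eqref{eq:speed}, $e_k(x)\ge x-\tau_k$ for $x\ge0$. Combined with \eqref{eq:inner} and the Lipschitz property, this shows that $e_k\to\soft_u$ pointwise. Since $X$ has no atoms, for fixed $z>0$ the left-hand side of \eqref{eq:t}, evaluated at $z\sigma$ in place of $t_k$, tends to
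\[
p(u)+(1-p(u))\,\E\min\{G^2/z^2,1\}.
\]
Comparing with \eqref{eq:h}, we conclude that $t_k/\sigma\to h(u)$.

\emph{Step 4: the differential equation.} By \eqref{eq:start} and the Arzel\`a--Ascoli theorem, every sequence $\sigma\downarrow0$ has a subsequence along which $s\mapsto\tau_{\max\{k_\sigma,\lfloor s/\sigma\rfloor\}}$ converges locally uniformly to a Lipschitz function $\tau$. Step~3 and bounded convergence give
\[
\tau(s)=t_*+(1-\rho)\int_0^sh(\tau(s'))\,ds' .
\]
As $h$ is continuous and positive, the only solution is determined by $(1-\rho)s=\int_{t_*}^{\tau(s)}du/h(u)$. Hence the whole family converges, and Step~3 yields $e_{\lfloor s/\sigma\rfloor}\to\soft_{\tau(s)}$ pointwise. This is the first limit in (ii).

By dominated convergence, $\|e_{\lfloor s/\sigma\rfloor}(X)\|_2\to\|\soft_{\tau(s)}(X)\|_2$. The right-hand side is strictly decreasing in $s$ as long as it is positive, and it equals $\varepsilon$ at $s=I_\varepsilon$. Since $\|e_k(X)\|_2$ is nonincreasing in $k$, it follows that $\sigma K(\sigma,\varepsilon)\to I_\varepsilon$.
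\end{proof}

\end{document}
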